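\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\diag}{diag}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{defn}[thm]{Definition}

\begin{document}

\begin{frontmatter}
\title{Continuous Real Factorization of Positive Semidefinite Matrix Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
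Let $n\ge2$, and let $Q(x)$ be a real symmetric $n\times n$ positive semidefinite matrix polynomial of degree at most $2m$ with $Q(0)=I$. If $\det Q(x)$ is a square, then it is known that
$$Q(x)=G(x)^TG(x)$$
for a real matrix polynomial $G(x)$ with $n$ rows. We prove that if $G$ is to depend continuously on $Q$, then the least possible number of rows is $2n$, the same as without the hypothesis on the determinant. If only the Gram matrix of the factorization is to be continuous, then the least possible bound on its rank is $\lceil 3n/2\rceil$ for $m=1$ and $2n$ for $m\ge2$. Both lower bounds persist when a small residual, depending on $m$ but not on $n$, is allowed. For $n\ge3$ we also show that the least number of continuous pieces in a choice of square factors is of order $mn^2$.
\end{abstract}

\begin{keyword}
Positive semidefinite matrix polynomial \sep Algebraic Riccati inequality \sep Continuous selection \sep Stiefel--Whitney class
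\MSC[2020] 47A68 \sep 15A24 \sep 11E25 \sep 55R40
\end{keyword}
\end{frontmatter}

\section{Introduction}

By the matrix Fej\'er--Riesz theorem, an $n\times n$ matrix polynomial $Q(x)$ that is positive semidefinite on the real line equals $H(x)^*H(x)$ there, for some complex $n\times n$ matrix polynomial $H(x)$ (see \cite[Chapter 12]{GLR}). When $Q$ is real, stacking the real and imaginary parts of $H$ gives a real factorization
$$Q(x)=G(x)^TG(x)$$
in which $G$ has $2n$ rows. This bound appears in the work of Choi, Lam and Reznick \cite{CLR}. Blekherman, Plaumann, Sinn and Vinzant \cite{BPSV}, and Leep in unpublished work, lowered it to $n+1$. Hanselka and Sinn \cite{HS} proved that a regular $Q$ has a factor with $n$ rows exactly when $\det Q$ is a square. Gift and Woerdeman \cite{GW} turned this last result into an algorithm, which obtains $G$ from a real skew-symmetric solution of a modified algebraic Riccati equation
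\begin{equation}\tag{$*$}\label{eq:ric}
XSX-XR+R^TX+P=0.
\end{equation}
They report that their implementation is accurate on random inputs and unreliable at eigenvalues of higher multiplicity.

The complex factor $H$, suitably normalized, is a continuous function of $Q$. In this paper we determine how much of the improvement from $2n$ rows to $n$ rows can be kept together with continuity. Let $n\ge2$, and consider the polynomials $Q$ of degree at most $2m$ with $Q(0)=I$ and square determinant. We show that a continuous factor needs all $2n$ rows (Theorem \ref{thm:rows}). One may ask for less, namely that the Gram matrix $[G_i^TG_j]$ of the coefficients of $G$ be continuous. This amounts to a continuous skew-symmetric $X$ that makes the left side of \eqref{eq:ric} positive semidefinite. The optimal rank then depends on the degree (Theorem \ref{thm:gram}):
$$
\begin{array}{l|cc}
 & m=1 & m\ge2\\ \hline
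\text{rows of a factor of a single $Q$ \cite{HS,GW}} & n & n\\
\text{rank of a continuous Gram matrix} & \lceil 3n/2\rceil & 2n\\
\text{rows of a continuous factor} & 2n & 2n
\end{array}
$$
The values in the last two lines are attained without any assumption on the determinant, and the value $\lceil 3n/2\rceil$ is attained by solving one convex program. The lower bounds hold even for approximate factorizations, with a tolerance that depends only on $m$. If one insists on exact square factors, then the inputs must be divided into pieces. We prove that the least number of pieces lies between $m\lfloor (n-1)^2/4\rfloor+1$ and $mn^2+1$ (Theorem \ref{thm:pieces}).

The closest earlier work that we know is of two kinds. Delzell showed that sums of squares representations cannot always be chosen continuously \cite{D82}. He also introduced continuous Pythagoras numbers and found the value $n$ for real quadratic forms in $n$ variables \cite{D87}, which is the case of constant matrices. Ran and Rodman \cite{RR88,RR07} studied the stability of an individual invariant Lagrangian subspace, including stability under only those perturbations for which such a subspace exists. That theory bears on square factors near a given input, and we claim no novelty for the mere fact that these can jump. To our knowledge, the optimal size of a continuous real factor, the optimal rank of a continuous Gram matrix, and the order of the number of pieces have not been determined before.

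The upper bounds are the subject of Section \ref{sec:ric}. The lower bounds come from a Borsuk--Ulam type argument, prepared in Section \ref{sec:bundles}. The use of a Vandermonde polynomial modulo $2$ as an obstruction on orthonormal frames is taken from topological combinatorics; see Fadell and Husseini \cite{FH} and Blagojevi\'c and Karasev \cite{BK}. In Section \ref{sec:families} we build families of matrix polynomials with square determinant to which this obstruction applies, and Section \ref{sec:main} contains the main results. We count pieces in Section \ref{sec:pieces}, by the cup product method that Smale used for root finding \cite{Smale}. We close with the algorithm for $m=1$ and an example.

\section{A Modified Algebraic Riccati Inequality}\label{sec:ric}

In this section we construct continuous factors and continuous Gram matrices. Throughout, $m\ge1$ and $\|\cdot\|$ is the spectral norm. For a matrix polynomial $Q(x)=\sum_jQ_jx^j$ we put $\|Q\|=\max_j\|Q_j\|$.

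\begin{defn}
Let $\cP_{n,m}$ be the set of real symmetric $n\times n$ matrix polynomials $Q$ of degree at most $2m$ such that $Q(0)=I$ and $Q(x)\ge0$ for all $x\in\RR$. Let
$$\cS_{n,m}=\{Q\in\cP_{n,m}:\det Q\text{ is a square in }\RR[x]\},\qquad
\cB_{n,m}=\{Q\in\cS_{n,m}:\|Q\|\le3\}.$$
For a real symmetric matrix $F=[F_{ij}]_{i,j=0}^m$ with $n\times n$ blocks, put $\Phi(F)=\sum_{i,j}F_{ij}x^{i+j}$. We call $F$ a \emph{Gram matrix} of $Q$ if $F\ge0$ and $\Phi(F)=Q$.
\end{defn}

A polynomial $Q$ has a Gram matrix of rank at most $r$ if and only if it has a real factor with $r$ rows. As in \cite{GW}, let $F_0$ be block tridiagonal with diagonal blocks $Q_0,Q_2,\dots,Q_{2m}$ and off-diagonal blocks $\frac12Q_1,\frac12Q_3,\dots,\frac12Q_{2m-1}$. For a real skew-symmetric $nm\times nm$ matrix $X$, let
$$F_X=F_0+\begin{bmatrix}0_{nm\times n}&X\\0_n&0_{n\times nm}\end{bmatrix}
-\begin{bmatrix}0_{n\times nm}&0_n\\X&0_{nm\times n}\end{bmatrix}.$$
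The map $X\mapsto F_X$ is injective, and a dimension count shows that its image consists of all symmetric solutions of $\Phi(F)=Q$. The Schur complement of the block $Q_0=I$ in $F_X$ is the left side of \eqref{eq:ric}, which we denote by $\Ric_Q(X)$. Hence the Gram matrices of $Q$ are parametrized by the convex set
$$\cK(Q)=\{X=-X^T:\Ric_Q(X)\ge0\},$$
and $\rank F_X=n+\rank\Ric_Q(X)$.

We will use the Fej\'er--Riesz theorem in the following form, which is obtained by applying \cite[Chapter 12]{GLR} to the monic polynomial $x^{2m}Q(1/x)$.

\begin{thm}\label{thm:FR}
For each $Q\in\cP_{n,m}$ there is a complex $n\times n$ matrix polynomial $H_Q$ of degree at most $m$ such that $H_Q(0)=I$, $Q(x)=H_Q(x)^*H_Q(x)$ for $x\in\RR$, and $\det H_Q$ has no zero in the open upper half plane.
\end{thm}

The next fact is also classical. It corresponds to the continuity of the extremal solutions of a Riccati equation \cite[Chapter 11]{LR}, and we include the short proof.

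\begin{lem}\label{lem:outer}
The polynomial $H_Q$ is unique and depends continuously on $Q\in\cP_{n,m}$.
\end{lem}
\begin{proof}
If $H$ and $\tilde H$ are two such polynomials, then $V=\tilde HH^{-1}$ is rational and unitary on $\RR$, so it has no pole on $\RR\cup\{\infty\}$. Neither $V$ nor $V^{-1}$ has a pole in the upper half plane. Since $V(x)=(V(\bar x)^*)^{-1}$, the function $V$ has no pole at all. Thus $V=V(0)=I$.

Now let $Q^{(k)}\to Q$. The polynomials $H_{Q^{(k)}}$ are uniformly bounded on $[0,1]$, so their coefficients are bounded. By Hurwitz's theorem, each of their limit points has the properties that characterize $H_Q$.
\end{proof}

For the rest of this section $m=1$. For $Q=I+xA+x^2C$ we have
\begin{equation}\label{eq:FX}
F_X=\begin{bmatrix}I&T\\T^T&C\end{bmatrix},\qquad T=\tfrac12A+X,\qquad \Ric_Q(X)=C-T^TT.
\end{equation}
We first show that $\cK(Q)$ varies continuously, even where $Q$ has real eigenvalues.

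\begin{lem}\label{lem:lsc}
For $Q\in\cP_{n,1}$ the set $\cK(Q)$ is nonempty, and $\|X\|\le\|C\|^{1/2}$ on it. If $Q^{(k)}\to Q$ in $\cP_{n,1}$ and $X\in\cK(Q)$, then the distance from $X$ to $\cK(Q^{(k)})$ tends to $0$.
\end{lem}
\begin{proof}
The bound follows from $\|X\|\le\|T\|$. Consider the complex matrices $T$ with
\begin{equation}\label{eq:cx}
T+T^*=A,\qquad T^*T\le C.
\end{equation}
They form a convex set that is closed under entrywise conjugation, so the entrywise real part of a solution is a solution. It is therefore enough to prove the other two assertions for the solution set of \eqref{eq:cx}.

Write $H_Q=I+xZ$ and $M=iZ$. Then $Z+Z^*=A$, $Z^*Z=C$, and the spectrum of $M$ lies in the closed right half plane. By Lemma \ref{lem:outer}, $M$ is continuous in $Q$. The solutions of \eqref{eq:cx} are the matrices $T=Z+iD$, where $D$ is Hermitian and
\begin{equation}\label{eq:D}
DM+M^*D-D^2\ge0.
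\end{equation}
In particular, $D=0$ gives a solution.

Let $D$ be any solution, and let $N$ be the spectral subspace of $M$ for the imaginary axis. Choose a basis $v_1,v_2,\dots$ of $N$ such that $(M-i\omega_j)v_j$ lies in the span of $v_1,\dots,v_{j-1}$, with $\omega_j\in\RR$. If $D$ annihilates $v_1,\dots,v_{j-1}$, then
$$\|Dv_j\|^2\le2\operatorname{Re}(v_j^*DMv_j)=2\operatorname{Re}(i\omega_jv_j^*Dv_j)=0.$$
By induction $DN=0$. Hence, with respect to $\CC^n=N\oplus N^\perp$,
$$M=\begin{bmatrix}*&*\\0&M_1\end{bmatrix},\qquad D=\begin{bmatrix}0&0\\0&D_1\end{bmatrix}.$$
For any pair of matrices of these two shapes, \eqref{eq:D} is equivalent to the same inequality for $(D_1,M_1)$.

The spectrum of $M_1$ lies in the open right half plane, so $YM_1+M_1^*Y=I$ has a Hermitian solution $Y$. For small $t>0$, the pair $(tY,M_1)$ satisfies \eqref{eq:D} strictly. The left side of \eqref{eq:D} is concave in $D$, so there are strict solutions $D_1'$ arbitrarily close to $D_1$. Fix one.

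Let $M^{(k)}\to M$ be the matrices belonging to $Q^{(k)}$. By continuity of Riesz projections, $M^{(k)}$ has an invariant subspace $V_kN$ for large $k$, with $V_k$ unitary and $V_k\to I$. Then $V_k^*M^{(k)}V_k$ is block upper triangular, and its lower right block tends to $M_1$. So for large $k$ the matrix $V_k(0\oplus D_1')V_k^*$ solves \eqref{eq:D} for $M^{(k)}$. It tends to $0\oplus D_1'$, which was arbitrarily close to $D$.
\end{proof}

Fix a real skew-symmetric $n\times n$ matrix $J$ of rank $2\lfloor n/2\rfloor$ whose nonzero singular values equal $1$.

\begin{prop}\label{prop:upper}
For $Q=I+xA+x^2C\in\cP_{n,1}$, let $\gamma=1+\|C\|^{1/2}$, and let $X(Q)$ be the point of $\cK(Q)$ nearest to $\gamma J$ in the Frobenius norm. Then $X(Q)$ is continuous in $Q$, and
$$\rank F_{X(Q)}\le\lceil 3n/2\rceil.$$
\end{prop}
\begin{proof}
The nearest point exists and is unique because $\cK(Q)$ is nonempty, compact and convex. Let $Q^{(k)}\to Q$. The sequence $X(Q^{(k)})$ is bounded, and its limit points lie in $\cK(Q)$. By Lemma \ref{lem:lsc}, each of them is at least as close to $\gamma J$ as $X(Q)$ is, and hence equals $X(Q)$. This proves continuity.

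Write $X=X(Q)$, and suppose first that $Q$ has a positive definite Gram matrix. Then Slater's condition holds for the problem of minimizing $\frac12\|X-\gamma J\|_F^2$ subject to $F_X\ge0$. The optimality conditions \cite[Section 5.9]{BV} give a real matrix $Y=[Y_{ij}]_{i,j=0}^1\ge0$ with
$$F_XY=0,\qquad X-\gamma J=Y_{01}-Y_{01}^T.$$
Since $\|X\|<\gamma$, the matrix $X-\gamma J$ is injective on the range of $J$. Therefore
$$2\lfloor n/2\rfloor\le\rank(X-\gamma J)\le2\rank Y_{01}\le2\rank Y,$$
and $\rank F_X\le2n-\lfloor n/2\rfloor=\lceil3n/2\rceil$.

For general $Q$ and $t>0$, the polynomial $Q+tx^2I$ has a positive definite Gram matrix by \eqref{eq:FX}. Letting $t\to0$ and using continuity, we get the rank bound for $Q$.
\end{proof}

\section{Vector Bundles}\label{sec:bundles}

The lower bounds rest on two topological lemmas. All bundles are real, and all cohomology has coefficients in $\FF_2$. We write $e(\xi)$ for the top Stiefel--Whitney class of $\xi$, with $e(\xi)=1$ in rank zero. We use the following standard facts \cite{MS,Hatcher}.
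\begin{itemize}
\item The class $e$ is multiplicative under direct sums, and it is zero if the bundle has a nowhere vanishing section. For line bundles, $e(L\otimes L')=e(L)+e(L')$.
\item Pulling back to the total space of a projective bundle is injective on cohomology.
\item If a space is covered by open sets $O_1,\dots,O_k$ and the class $c_j$ restricts to zero on $O_j$ for each $j$, then $c_1\cdots c_k=0$.
\end{itemize}

\begin{lem}\label{lem:zero}
Let $\eta_1,\dots,\eta_k$ be Euclidean vector bundles over a closed manifold. Let $D$ be the fiber product of their closed unit disc bundles, with points $w=(w_1,\dots,w_k)$, and pull each $\eta_l$ back to $D$. Let $f$ be a continuous section of a bundle $\xi$ over $D$ with $e(\xi)\ne0$. For each $l$, let $g_l$ be a continuous section of $\eta_l$ over $D$ such that
$$\|g_l(w)-w_l\|<1\quad\text{whenever }\|w_l\|=1.$$
Then $f,g_1,\dots,g_k$ have a common zero.
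\end{lem}
\begin{proof}
Put $\eta=\bigoplus_l\eta_l$ and $g=(g_1,\dots,g_k)$. A section of $\xi\oplus\eta$ with no zero on $\partial D$ pulls the Thom class back to a class in $H^*(D,\partial D)$, and this class is zero if the section has no zero in $D$. The linear homotopy from $(f,g)$ to the section $w\mapsto(0,w)$ has no zero on $\partial D$. So the class of $(f,g)$ is $e(\xi)$ times the Thom class of $\eta$. It is nonzero by the Thom isomorphism theorem.
\end{proof}

\begin{defn}\label{def:Y}
For $1\le s\le n-1$, let $Y_s$ be the manifold of tuples $(L_1,\dots,L_s,U)$ of mutually orthogonal subspaces of $\RR^n$, where each $L_i$ is a line, $U$ is a line if $s$ is odd, and $U=0$ if $s$ is even. Put $E=L_1\oplus\cdots\oplus L_s$. The same letters denote the corresponding bundles over $Y_s$.
\end{defn}

Let $n\ge2$, $s_+=\lceil n/2\rceil$ and $s_-=\lfloor n/2\rfloor$. On $Y_{s_+}\times Y_{s_-}$ we distinguish the two factors by the subscripts $\pm$. We identify $\Lambda^2E$ with the bundle of skew-symmetric operators on $E$.

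\begin{lem}\label{lem:euler}
The bundle $\xi=\Lambda^2E_+\oplus\Lambda^2E_-\oplus\Hom(E_-,E_+)$ over $Y_{s_+}\times Y_{s_-}$ has $e(\xi)\ne0$. In particular, $e(\Lambda^2E)\ne0$ on $Y_{s_+}$.
\end{lem}
\begin{proof}
Forgetting $U_\pm$ maps $Y_{s_+}\times Y_{s_-}$ onto a closed submanifold $Y'$ of $(\RP^{n-1})^{s_+}\times(\RP^{n-1})^{s_-}$. This map is a composition of at most two projective bundles, so it suffices to work on $Y'$. The cohomology ring of the product of projective spaces is
$$\FF_2[a_1,\dots,a_{s_+},b_1,\dots,b_{s_-}]/(a_i^n,b_j^n),$$
where $a_i,b_j$ are the classes of the $n$ tautological line bundles. Write
$$\Delta(y_1,\dots,y_k)=\prod_{i<j}(y_i+y_j)=\sum_\pi y_1^{\pi_1}\cdots y_k^{\pi_k},$$
where $\pi$ runs over the orderings of $0,\dots,k-1$; this is the Vandermonde identity modulo $2$. The bundle $\xi$ is the sum of the pairwise tensor products of the $n$ line bundles, so $e(\xi)$ is the restriction of $\Delta(a,b)$ to $Y'$.

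The inner products within each of the two groups of lines form a section, with zero set $Y'$, of a bundle whose top class is $\Delta(a)\Delta(b)$. That class therefore vanishes on the complement of $Y'$. If $\Delta(a,b)$ vanished on $Y'$, it would vanish on a tubular neighborhood of $Y'$, and we would have $\Delta(a,b)\Delta(a)\Delta(b)=0$. To exclude this, we show that the monomial
$$\prod_ia_i^{\,n-i}\prod_jb_j^{\,n-1-j},$$
whose exponents are all less than $n$, occurs exactly once in the expansion of this product.

Let $\mu$ be its exponent vector. An occurrence is a decomposition $\mu=\pi+\sigma$, where $\pi$ is an ordering of $0,\dots,n-1$, and $\sigma$ is an ordering of $0,\dots,s_+-1$ followed by an ordering of $0,\dots,s_--1$. One decomposition is
$$\pi(a_i)=n+1-2i,\quad\sigma(a_i)=i-1,\qquad\pi(b_j)=n-2j,\quad\sigma(b_j)=j-1.$$
The Euclidean norms of $\pi$ and $\sigma$ are the same in every decomposition. Since $\|\pi\|^2=\|\mu\|^2-2\langle\mu,\sigma\rangle+\|\sigma\|^2$, so is $\langle\mu,\sigma\rangle$. But $\mu$ is strictly decreasing within each group, so by the rearrangement inequality the displayed $\sigma$ is the only minimizer of $\langle\mu,\sigma\rangle$. The decomposition is therefore unique.
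\end{proof}

\section{Families of Matrix Polynomials}\label{sec:families}

We now construct the inputs on which continuity fails. The idea is seen in $I+x^2\Pi_E$, where $\Pi_E$ denotes the orthogonal projection onto $E$. Its Gram matrices correspond to the skew-symmetric contractions $X$ on $E$, and $X=0$ gives rank $n+\dim E$. A continuous choice of smaller rank would be a nowhere vanishing section of $\Lambda^2E$. When $\dim E$ is odd, however, the determinant is not a square. We repair this with the line $U$ and an extra parameter.

\begin{defn}
Let $D_s$ be the closed unit disc bundle of $\Hom(U,E)$ over $Y_s$. Its points are pairs $\theta=(y,W)$ with $y\in Y_s$ and $\|W\|\le1$. We view $W$ as an $n\times n$ matrix that vanishes on $U^\perp$. It has rank at most one, so its spectral and Frobenius norms agree. Put
$$q_\theta(x)=I+xA+x^2C,\qquad A=W+W^T,\qquad C=\Pi_E+(1-\|W\|)^2\Pi_U.$$
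\end{defn}

\begin{lem}\label{lem:q}
For all $\theta\in D_s$ we have $q_\theta\in\cS_{n,1}$ and $\|q_\theta\|=1$.
\end{lem}
\begin{proof}
We have $\|A\|=\|W\|\le1$ and $\|C\|=1$. It remains to find a real $T$ with $q_\theta=(I+xT)^T(I+xT)$. For a subspace $E'$ of even dimension, let $J_{E'}$ be a skew-symmetric matrix with $J_{E'}^TJ_{E'}=\Pi_{E'}$. If $s$ is even, take $T=J_E$. If $s$ is odd, write $W=tvu^T$ with $0\le t\le1$ and unit vectors $u\in U$, $v\in E$, and take
$$T=uv^T-(1-t)vu^T+J_{E\cap v^\perp}.$$
In both cases $T+T^T=A$ and $T^TT=C$.
\end{proof}

From now on $\delta=1/100$.

\begin{lem}\label{lem:sections}
Let $\theta\in D_s$, and let
$$F=\begin{bmatrix}F_{00}&T\\T^T&F_{11}\end{bmatrix}\ge0,\qquad\|\Phi(F)-q_\theta\|\le\delta.$$
Define $K=\Pi_E(T-T^T)\Pi_E\in\Lambda^2E$ and $g=\Pi_ET^T\Pi_U\in\Hom(U,E)$.
\begin{enumerate}[label=(\roman*)]
\item If $\|W\|=1$, then $\|g-W\|<1$.
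\item If $K=0$ and $g=0$, then $\|T\Pi_E\|\le4\sqrt\delta$.
\end{enumerate}
\end{lem}
\begin{proof}
The hypothesis says that $F_{00}-I$, $T+T^T-A$ and $F_{11}-C$ have norm at most $\delta$. By the Cauchy--Schwarz inequality for $F$,
\begin{equation}\label{eq:cs}
\|Tv\|\le\sqrt{(1+\delta)\delta}\,\|v\|\le2\sqrt\delta\,\|v\|\qquad\text{whenever }Cv=0.
\end{equation}
For (i), note that $\Pi_EA\Pi_U=W$ and, as $\|W\|=1$, that $C\Pi_U=0$. Hence
$$g-W=\Pi_E(T+T^T-A)\Pi_U-\Pi_ET\Pi_U$$
has norm at most $\delta+2\sqrt\delta<1$.

For (ii), let $N=(E\oplus U)^\perp$. Then $\Pi_EA\Pi_E=0$, $\Pi_NA=0$ and $C\Pi_N=0$. The three components of $T\Pi_E$ are
\begin{align*}
\Pi_ET\Pi_E&=\tfrac12\Pi_E(T+T^T-A)\Pi_E,\\
\Pi_UT\Pi_E&=g^T=0,\\
\Pi_NT\Pi_E&=\Pi_N(T+T^T-A)\Pi_E-(\Pi_ET\Pi_N)^T.
\end{align*}
By \eqref{eq:cs}, their norms add up to at most $\frac32\delta+2\sqrt\delta\le4\sqrt\delta$.
\end{proof}

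Next we need to merge two families into a family of higher degree while keeping the determinant a square. We cannot multiply square factors, since these are not continuous. Instead we move the eigenvalues of one polynomial near $\infty$ and those of the other near $0$, and patch along the unit circle. The patching step is the usual Wiener--Hopf factorization of an element close to the identity (see \cite{CG}).

Let $\cW$ be the Banach algebra of Laurent series $f=\sum_jf_jx^j$ with real $n\times n$ coefficients and finite norm $\|f\|_\cW=\sum_j\|f_j\|$. Let $\cW_+$ and $\cW_-$ consist of the series with only nonnegative and only nonpositive powers, respectively. Transposes are taken coefficientwise. Here and below, the constants in $O(\cdot)$ are absolute.

\begin{lem}\label{lem:glue}
There is an absolute constant $\tau_0\in(0,1)$ with the following property. Let $Q_\pm\in\cS_{n,m_\pm}$ satisfy $\|Q_\pm-I\|_\cW\le\tau\le\tau_0$. Then there are $V_\pm\in\cW_\pm$, depending continuously on $(Q_+,Q_-)$, such that $\|V_\pm-I\|_\cW$ is $O(\tau)$ and less than $1$, and
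\begin{equation}\label{eq:glue}
L(x):=V_-(x)^TQ_+(x)V_-(x)=V_+(x)^TQ_-(1/x)V_+(x).
\end{equation}
Moreover, $L$ contains only the powers $x^{-2m_-},\dots,x^{2m_+}$, and the polynomial
$$(Q_+\#Q_-)(x):=(1+x)^{2m_-}L(1)^{-1/2}L(1+x)L(1)^{-1/2}$$
belongs to $\cS_{n,m_++m_-}$.
\end{lem}
\begin{proof}
The binomial series gives symmetric square roots $R_+\in\cW_+$ of $Q_+(x)$ and $R_-\in\cW_-$ of $Q_-(1/x)$, both of the form $I+O(\tau)$. Write $R_-^{-1}R_+=I+Z$, so that $\|Z\|_\cW=O(\tau)$. Let $p$ be the contractive projection of $\cW$ onto the series with only negative powers. For small $\tau$, the equation
$$V+p(ZV)=-p(Z)$$
is solved by a Neumann series. The solution $V$ has only negative powers, is $O(\tau)$, and is continuous in $Z$. Put $V_-=I+V$ and $V_+=(I+Z)V_-$. Then $p(V_+)=0$ and $R_+V_-=R_-V_+$, which gives \eqref{eq:glue}.

The first expression in \eqref{eq:glue} has no power above $2m_+$, and the second has none below $-2m_-$. The first is valid for $|x|\ge1$ and the second for $0<|x|\le1$. On these respective sets $V_-$ and $V_+$ are invertible, and they are analytic in the interior. Thus $x^{2m_-}L(x)$ is a real symmetric polynomial that is positive semidefinite on $\RR$ and invertible on the unit circle. In particular $L(1)>0$.

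Each nonzero root of $\det(x^{2m_-}L(x))$ has the multiplicity of a root of $\det Q_+$ or $\det Q_-$, which is even. The root $0$ has even multiplicity because the determinant is nonnegative on $\RR$. So the determinant is a square in $\RR[x]$. The shift and the constant congruence preserve these properties and make the value at $0$ equal to $I$.
\end{proof}

The last lemma of this section transfers lower bounds from one degree to all higher degrees.

\begin{lem}\label{lem:trunc}
Let $m\ge d\ge1$ and $\varepsilon'>0$. There is $\varepsilon>0$, independent of $n$, with the following property. If $Q\in\cB_{n,d}$, $F=[F_{ij}]_{i,j=0}^m\ge0$ and $\|\Phi(F)-Q\|\le\varepsilon$, then $F'=[F_{ij}]_{i,j=0}^d$ satisfies $\|\Phi(F')-Q\|\le\varepsilon'$.
\end{lem}
\begin{proof}
The coefficients of $\Phi(F')-Q$ are symmetric. Passing to $[v^TF_{ij}v]$ and $v^TQv$ for unit vectors $v$, we reduce to scalar blocks and a scalar polynomial $Q$ of degree at most $2d$ with $\|Q\|\le3$.

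If $F\ge0$ and $j$ is the largest index with $F_{jj}\ne0$, then all later rows of $F$ vanish and $\Phi(F)$ has degree exactly $2j$. In particular, $\Phi$ annihilates no nonzero $F\ge0$, so $\|F\|$ is bounded by a multiple of $\|\Phi(F)\|$ on this cone. If no $\varepsilon$ worked, compactness would give $F\ge0$ with $\deg\Phi(F)\le2d$ and $\|\Phi(F')-\Phi(F)\|\ge\varepsilon'$. But the rows of such an $F$ with index above $d$ vanish, so $\Phi(F')=\Phi(F)$.
\end{proof}

\section{Continuous Real Factorization}\label{sec:main}

We can now prove the main results, beginning with factors.

\begin{thm}\label{thm:rows}
Let $n\ge2$ and $m\ge1$.
\begin{enumerate}[label=(\roman*)]
\item There is a continuous map $Q\mapsto G_Q$ from $\cP_{n,m}$ to the real $2n\times n$ matrix polynomials of degree at most $m$ such that $Q=G_Q^TG_Q$.
\item There is $\varepsilon_m>0$, depending only on $m$, with the following property. If $r<2n$ and $Q\mapsto G_Q$ is a continuous map from $\cB_{n,m}$ to the real $r\times n$ matrix polynomials of degree at most $m$, then
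$$\|G_Q^TG_Q-Q\|>\varepsilon_m\qquad\text{for some }Q\in\cB_{n,m}.$$
One can take $\varepsilon_1=1/100$.
\end{enumerate}
\end{thm}
\begin{proof}
For (i), stack the coefficientwise real and imaginary parts of $H_Q$ and use Lemma \ref{lem:outer}.

For (ii), Lemma \ref{lem:trunc} with $d=1$ and $\varepsilon'=\delta$ lets us discard the terms of $G_Q$ of degree above one. So assume $m=1$, and suppose that the residual never exceeds $\delta$. Restrict the map to the family $q_\theta$, $\theta\in D_1$, and write $G_{q_\theta}=G_0+xG_1$. Lemma \ref{lem:sections} applies to $F=[G_i^TG_j]$, with $T=G_0^TG_1$. Here $E$ is a line, so $K=0$.

Since $\|G_0^TG_0-I\|\le\delta$, the matrix $G_0$ is injective. The orthogonal complement of its range is a bundle $\nu$ over $D_1$ of rank $k=r-n$, where $0\le k\le n-1$. Its sum with a trivial bundle is trivial, so its Stiefel--Whitney classes of positive degree vanish. Therefore
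$$e(\Hom(E,\nu))=\sum_{j=0}^kw_j(\nu)e(E)^{k-j}=e(E)^k.$$
This class is nonzero, because $D_1$ deformation retracts onto $Y_1$, which is a projective bundle over $\RP^{n-1}$.

By Lemmas \ref{lem:zero} and \ref{lem:sections}(i), there is a point $\theta$ at which $g=0$ and $\Pi_\nu G_1|_E=0$. Let $v\in E$ be a unit vector at this point. Then $G_1v=G_0z$ for some $z$, and $Tv=F_{00}z$. By Lemma \ref{lem:sections}(ii),
$$1-\delta\le\|G_1v\|^2=(Tv)^TF_{00}^{-1}(Tv)\le\frac{16\delta}{1-\delta},$$
which is false for $\delta=1/100$.
\end{proof}

A continuous Gram matrix of rank at most $r$ need not come from a continuous factor with $r$ rows, so Gram matrices require a separate argument. Put
$$\rho(n,m)=\begin{cases}\lceil3n/2\rceil,&m=1,\\2n,&m\ge2.\end{cases}$$

\begin{thm}\label{thm:gram}
Let $n\ge2$ and $m\ge1$.
\begin{enumerate}[label=(\roman*)]
\item There is a continuous map that assigns to each $Q\in\cP_{n,m}$ a Gram matrix of $Q$ of rank at most $\rho(n,m)$.
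\item There is $\varepsilon_m>0$, depending only on $m$, with the following property. If $Q\mapsto F(Q)$ is a continuous map from $\cB_{n,m}$ to the real positive semidefinite matrices of size $(m+1)n$ and rank less than $\rho(n,m)$, then
$$\|\Phi(F(Q))-Q\|>\varepsilon_m\qquad\text{for some }Q\in\cB_{n,m}.$$
One can take $\varepsilon_1=1/100$.
\end{enumerate}
\end{thm}
\begin{proof}
Part (i) follows from Proposition \ref{prop:upper} and Theorem \ref{thm:rows}(i). For (ii), we take a continuous map $Q\mapsto F(Q)\ge0$ whose residual never exceeds $\varepsilon_m$, and find a value of rank at least $\rho(n,m)$.

\smallskip\noindent\emph{The case $m=1$.}
Let $\varepsilon_1=\delta$, and apply Lemma \ref{lem:sections} to $F(q_\theta)$ for $\theta\in D_{s_+}$. By Lemmas \ref{lem:zero} and \ref{lem:euler}, the sections $K$ and $g$ have a common zero. There the compression of $F(q_\theta)$ to $\RR^n\oplus E$ differs from the identity by at most $\delta+4\sqrt\delta<1$. Hence the rank is at least $n+s_+=\lceil3n/2\rceil$.

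\smallskip\noindent\emph{The case $m=2$.}
Let $\tau>0$ be a small absolute constant, to be fixed below, and let $\varepsilon_2=\tau^3$. For $\theta=(\theta_+,\theta_-)\in D_{s_+}\times D_{s_-}$, write $q_{\theta_\pm}=I+xA_\pm+x^2C_\pm$ and put
$$Q_\theta=q_{\theta_+}(\tau x)\,\#\,q_{\theta_-}(\tau x).$$
Let $L=\sum_{j=-2}^2L_jx^j$ be the Laurent polynomial from Lemma \ref{lem:glue}. We read the positive powers from the first expression in \eqref{eq:glue} and the negative powers from the second. This gives
$$L_{\pm2}=\tau^2C_\pm+O(\tau^3),\qquad L_{\pm1}=\tau A_\pm+O(\tau^2),\qquad L_0=I+O(\tau).$$
In particular $Q_\theta=(1+x)^2I+O(\tau)$, so $Q_\theta\in\cB_{n,2}$ when $\tau$ is small.

Undoing the shift and the normalization in the definition of $\#$ is a congruence on Gram matrices. It turns $F(Q_\theta)$ into a matrix $\tilde F\ge0$ of the same rank, continuous in $\theta$, with
$$\Phi(\tilde F)(x)=L(1)^{1/2}\,\Phi(F(Q_\theta))(x-1)\,L(1)^{1/2}=x^2L(x)+O(\tau^3).$$
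Put
$$\hat F=\diag(\tau^{-1}I,I,\tau^{-1}I)\,\tilde F\,\diag(\tau^{-1}I,I,\tau^{-1}I),$$
and label its block rows and columns by $-,0,+$ in this order. Comparing coefficients, we find
$$\hat F_{\pm\pm}=C_\pm+O(\tau),\qquad
\hat F_{0\pm}+\hat F_{0\pm}^T=A_\pm+O(\tau),\qquad
\hat F_{00}+\tau^2(\hat F_{+-}+\hat F_{-+})=I+O(\tau).$$
Since $\hat F\ge0$, the first relation gives $\hat F_{+-}=O(1)$, and then the third gives $\hat F_{00}=I+O(\tau)$. Fix $\tau$ so small that the errors in $\hat F_{\pm\pm}$, $\hat F_{0\pm}+\hat F_{0\pm}^T$ and $\hat F_{00}$ are at most $\delta$.

Lemma \ref{lem:sections} now applies to the principal submatrices of $\hat F$ with block indices $(0,+)$ and $(0,-)$, and yields sections $K_\pm$ and $g_\pm$. The triple
$$f=(K_+,\ K_-,\ \Pi_{E_+}\hat F_{+-}\Pi_{E_-})$$
is a section of the bundle $\xi$ of Lemma \ref{lem:euler}, pulled back to $D_{s_+}\times D_{s_-}$. By Lemma \ref{lem:zero}, the sections $f,g_+,g_-$ have a common zero.

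At this point, compress $\hat F$ to $E_-\oplus\RR^n\oplus E_+$. The diagonal blocks are within $\delta$ of the identity, the block joining $E_-$ to $E_+$ is zero, and the blocks joining $E_\pm$ to $\RR^n$ have norm at most $4\sqrt\delta$. So the compression is within $\delta+8\sqrt\delta<1$ of the identity. Thus
$$\rank F(Q_\theta)=\rank\hat F\ge s_-+n+s_+=2n.$$

\smallskip\noindent\emph{The case $m>2$.}
Restrict the map to $\cB_{n,2}$ and apply Lemma \ref{lem:trunc} with $d=2$ and $\varepsilon'=\varepsilon_2$. Passing to a principal submatrix preserves continuity and does not increase the rank.
\end{proof}

In terms of equation \eqref{eq:ric}, Theorem \ref{thm:gram} has the following consequence. Recall from \cite{GW} that $\Ric_Q(X)=0$ has a skew-symmetric solution for every $Q\in\cS_{n,m}$.

\begin{cor}
Let $n\ge2$. Among the continuous maps $Q\mapsto X(Q)\in\cK(Q)$ on $\cS_{n,m}$, the least possible value of
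$$\max_Q\ \rank\Ric_Q(X(Q))$$
is $\lceil n/2\rceil$ if $m=1$, and $n$ if $m\ge2$. The same holds on $\cP_{n,m}$.
\end{cor}

The assumption $n\ge2$ cannot be dropped from the lower bounds. On $\cS_{1,m}$, the polynomial square root with value $1$ at $0$ is a continuous factor with one row.

\section{Piecewise Continuous Square Factors}\label{sec:pieces}

By Theorem \ref{thm:rows}, a rule that produces square factors must distinguish cases when $n\ge2$. We now estimate how many.

\begin{defn}
Let $\kappa(n,m)$ be the least $k$ such that $\cS_{n,m}$ is a union of $k$ subsets, on each of which there is a continuous choice of a real $n\times n$ matrix polynomial $G$ of degree at most $m$ with $Q=G^TG$. No regularity is required of the subsets.
\end{defn}

We get the same number if we ask for a continuous skew-symmetric solution $X$ of \eqref{eq:ric}. Indeed, $G$ determines $X$ through its Gram matrix, and the first block row of $F_X$ lists the coefficients of a square factor. The lower bound comes from the fact that a square factor orients certain planes.

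\begin{defn}
Let $Q_y\in\cS_{n,m}$ depend continuously on a point $y$ of a closed manifold $Y$, and let $E$ be a Euclidean plane bundle over $Y$. We say that the family \emph{carries} $E$ if there are $z\in\CC\setminus\RR$ and a continuous family of linear isomorphisms
$$\iota_y:E_y\otimes\CC\to\ker Q_y(z)$$
such that the form $(v,v')\mapsto(\iota_yv)^TQ_y'(z)(\iota_yv')$ is a nonzero multiple of the complex bilinear extension of the inner product of $E_y$. Here $Q_y'$ is the derivative in $x$.
\end{defn}

\begin{lem}\label{lem:orient}
Suppose that $Q_y$ carries $E$ and has a continuous square factor $G_y$ for $y$ in a subset $Y_0\subset Y$. Then $E$ is orientable on an open neighborhood of $Y_0$.
\end{lem}
\begin{proof}
Since $(\det G_y(z))^2=\det Q_y(z)=0$, the space $\ker G_y(z)$ is a nonzero subspace of $\ker Q_y(z)$. Each of its vectors $v$ satisfies
$$v^TQ_y'(z)v=2(G_y'(z)v)^TG_y(z)v=0.$$
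So $\iota_y^{-1}\ker G_y(z)$ is one of the two isotropic lines of $E_y\otimes\CC$. These are spanned by $e_1\pm ie_2$, for an orthonormal basis $e_1,e_2$ of $E_y$, and they correspond to the two orientations. The kernel has constant dimension and hence is continuous in $y$. We obtain a continuous section over $Y_0$ of the orientation double cover of $E$.

Let $\Sigma$ be the image of this section, and let $\Sigma'$ be the image of the opposite section. By continuity, no point of $\Sigma$ lies in the closure of $\Sigma'$. Give the cover a metric that is invariant under reversal of orientation. The points strictly closer to $\Sigma$ than to $\Sigma'$ form an open set that contains $\Sigma$ and meets each fiber at most once. Its projection to $Y$ is the required neighborhood.
\end{proof}

\begin{thm}\label{thm:pieces}
For $n\ge2$ and $m\ge1$,
$$m\left\lfloor\frac{(n-1)^2}{4}\right\rfloor+1\ \le\ \kappa(n,m)\ \le\ mn^2+1.$$
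In particular, $\kappa(n,m)>mn^2/9$ when $n\ge3$.
\end{thm}
\begin{proof}
By \cite{HS,GW}, each $Q\in\cS_{n,m}$ equals $G^TG$ for a real square $G$ of degree at most $m$, and multiplying by an orthogonal matrix we may take $G(0)=I$. Thus $\cS_{n,m}$ is the image of $\RR^{mn^2}$ under a polynomial map, and it is semialgebraic of dimension at most $mn^2$. This map has a semialgebraic right inverse. A semialgebraic map on a nonempty set becomes continuous once a suitable semialgebraic subset of smaller dimension is removed (see \cite{vdD} for both facts). Repeating this on the removed subset gives at most $mn^2+1$ pieces.

For the lower bound, let $h=\lfloor n/2\rfloor$, and let $Y$ be the manifold of tuples $y=(E_1,\dots,E_h)$ of mutually orthogonal planes in $\RR^n$. The family
$$p_y(x)=I+x^2\sum_{j=1}^hj^2\,\Pi_{E_j}\in\cS_{n,1}$$
carries $E_j$, with $z=i/j$.

The condition on the kernel and the derivative at $z$ is local. It is preserved by invertible changes of the variable and by nonvanishing analytic scalar factors. It is also preserved by a congruence $Q_y\mapsto V_y^TQ_yV_y$, where $V_y$ is analytic and invertible near $z$ and continuous in $y$. For this, replace $\iota_y$ by $V_y(z)^{-1}\iota_y$, and note that the terms containing $V_y'(z)$ vanish on the kernel. Hence, by \eqref{eq:glue}, the family $Q_+(\tau x)\#Q_-(\tau x)$ carries every bundle that is carried by $Q_+$ or by $Q_-$. Here one small $\tau$ serves for all parameters, by compactness. By induction on $m$, there is a family in $\cS_{n,m}$ over $Y^m$ that carries the $h$ plane bundles of each of the $m$ factors.

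Let $k=\kappa(n,m)$. By Lemma \ref{lem:orient}, $Y^m$ is covered by $k$ open sets, on each of which all these bundles are orientable. So every product of $k$ or more of their first Stiefel--Whitney classes, with repetitions allowed, is zero.

On the other hand, choosing the planes one at a time presents $Y$ as a tower of Grassmann bundles. The $j$th fiber is the Grassmannian of planes in $\RR^{n-2j+2}$. The class $w_1(E_j)^{n-2j}$ is nonzero on this fiber, as one sees by restricting to the copy of $\RP^{n-2j}$ formed by the planes through a fixed line. By the Leray--Hirsch theorem,
$$\prod_{j=1}^hw_1(E_j)^{n-2j}\ne0\quad\text{in }H^*(Y).$$
This product has $h(n-h-1)=\lfloor(n-1)^2/4\rfloor$ factors. By the K\"unneth formula, the product of its $m$ copies on $Y^m$ is nonzero. Therefore $k>m\lfloor(n-1)^2/4\rfloor$.
\end{proof}

\section{Algorithm}

For $m\ge2$, Theorem \ref{thm:gram} shows that the complex Fej\'er--Riesz factor already gives a continuous Gram matrix of the least possible worst-case rank. For $m=1$, the optimal construction of Proposition \ref{prop:upper} reads as follows. It uses no Jordan form.

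\medskip
\hrule height 1pt\vspace{3pt}
\noindent\textbf{Algorithm 1} Continuous Gram Matrix of a Quadratic Matrix Polynomial
\vspace{3pt}\hrule\vspace{3pt}
\noindent\textbf{Input:} $Q(x)=I+xA+x^2C\in\cP_{n,1}$.
\begin{enumerate}
\item Let $J$ be the direct sum of $\lfloor n/2\rfloor$ copies of $\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$ and, if $n$ is odd, a $1\times1$ zero block.
\item Set $\gamma=1+\|C\|^{1/2}$.
\item Minimize $\|X-\gamma J\|_F$ over the real skew-symmetric matrices $X$ such that
$$F_X=\begin{bmatrix}I&\frac12A+X\\[2pt]\frac12A-X&C\end{bmatrix}\ge0.$$
\end{enumerate}
\textbf{Output:} A Gram matrix $F_X$ of $Q$, of rank at most $\lceil3n/2\rceil$, that depends continuously on $Q$.
\vspace{3pt}\hrule height 1pt

\subsection{Example}

\begin{example}
For $-1\le t\le1$, let
$$Q_t(x)=\begin{bmatrix}1+x^2&tx\\tx&1+(1-|t|)^2x^2\end{bmatrix},\qquad\det Q_t=\bigl(1+(1-|t|)x^2\bigr)^2.$$
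This is the family $q_\theta$ on one fiber of $D_1$ for $n=2$. In \eqref{eq:FX} we have, for a real parameter $c$,
$$T=\begin{bmatrix}0&t-c\\c&0\end{bmatrix},\qquad
\Ric_{Q_t}(X)=\begin{bmatrix}1-c^2&0\\0&(1-|t|)^2-(t-c)^2\end{bmatrix}.$$
The Gram matrices correspond to $2t-1\le c\le1$ when $t\ge0$, and to $-1\le c\le1+2t$ when $t\le0$. For $t\ne0$ the only solution of \eqref{eq:ric} is $c=\operatorname{sign}t$, so the square factor jumps at $t=0$.

Algorithm 1 selects the largest admissible value, $c=\min(1,1+2t)$. The Riccati residual is zero for $t\ge0$ and equals $\diag(-4t(1+t),0)$ for $t<0$. The Gram matrix is continuous and has rank at most $3=\rho(2,1)$.
\end{example}

\subsection{Numerical Considerations}

Our results show that the discontinuity of real square factorization does not come from the use of the Jordan form in \cite{GW}. Theorem \ref{thm:rows} applies to every method whose output is continuous on $\cB_{n,m}$. One example is a fixed number of gradient steps of fixed step size, applied to the squared Frobenius residual from a starting point that is continuous in $Q$. If $n\ge2$ and such a method uses fewer than $2n$ rows, then its residual exceeds $\varepsilon_m$ on some input that has an exact square factor. This is so however many steps are taken.

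These are worst-case statements. They are consistent with the good behavior on random inputs observed in \cite{GW}, and they do not exclude a method that branches and always attains a small residual. For exact square factorization, Theorem \ref{thm:pieces} bounds the branching from below. A computation tree whose operations are continuous on the inputs reaching them must have more than $m\lfloor(n-1)^2/4\rfloor$ leaves.

\end{document}
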